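\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\noindent{\bf\large The Chow--Robbins alternative and exact strong laws in Banach spaces}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}~~Let $\B$ be a real separable Banach space and let $T(n)$ be its Rademacher type 2 constant on $n$ vectors. We ask when the norm of a centered sum $S_n$ of i.i.d. copies of a $\B$-valued random variable $X$ can have a deterministic almost sure rate of growth. If the series $\sum 1/(n\log n\,\log\log n\;T(n)^2)$ diverges, it cannot: for every $X$ and all positive $b_n\to\infty$, the sequence $\|S_n-n\E(XI\{\|X\|\le b_n\})\|/b_n$ almost surely has lower limit $0$ or upper limit $\infty$. If the series converges, there is a symmetric $\ell_2(\B)$-valued $X$ with $\|S_n\|/\E\|S_n\|\to1$ almost surely. Such an $X$ exists in $\B$ itself if, in addition, $T(n)=O(\sqrt{\log\log n})$ or $T(n)$ eventually exceeds a positive power of $\log\log n$. In particular, when $T(n)$ has order $(\log\log\log n)^\alpha$, such an exact law exists in $\B$ if and only if $\alpha>1/2$. An example shows that the passage to $\ell_2(\B)$ cannot be avoided in general.

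\vskip 0.3cm

\noindent{\bf Running Head}: Exact strong laws

\section{Introduction and the main results}

Throughout, $(\B,\|\cdot\|)$ is a nonzero real separable Banach space, $\B_1^*$ is the unit ball of its dual, and random variables are Borel measurable maps on a probability space $(\Omega,\mathcal F,\P)$. Given $X$, we write $\{X_n;\,n\ge1\}$ for independent copies of $X$ and set $S_n=\sum_{i=1}^nX_i$. The symbols $R_1,R_2,\dots$ denote independent uniform random signs, independent of everything else. We put $Lx=\log\max\{e,x\}$ and write $LLx$ and $LLLx$ for its iterates.

Our starting point is a pair of classical results on the strong law of large numbers.

\vskip 0.3cm

\noindent{\bf Theorem A}.~(Feller (1946)). {\it Let $X$ be real-valued with $\E|X|=\infty$, and let $b_n/n$ be positive and nondecreasing. Then $S_n/b_n\to0$ almost surely (a.s.) if $\sum_n\P(|X|>b_n)<\infty$, and $\limsup_n|S_n|/b_n=\infty$ a.s. otherwise.}

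\vskip 0.3cm

If the limit is weakened to a lower limit, no condition on the norming sequence is needed.

\vskip 0.3cm

\noindent{\bf Theorem B}.~(Chow and Robbins (1961)). {\it Let $X$ be real-valued with $\E|X|=\infty$. For all positive constants $b_n$, either $\liminf_n|S_n|/b_n=0$ a.s. or $\limsup_n|S_n|/b_n=\infty$ a.s.}

\vskip 0.3cm

When $\E X=0$ and $b_n\to\infty$, the lower limit is $0$ by recurrence. On the line, therefore, only a finite nonzero mean can give $|S_n|$ a deterministic rate of growth.

Recall that $\B$ has {\it Rademacher type $p$} if there is a constant $C$ such that $\E\|\sum R_ix_i\|^p\le C\sum\|x_i\|^p$ for all finite families in $\B$. Given $X$ and $\{b_n\}$, put
\[
\gamma_n=n\E\left(XI\{\|X\|\le b_n\}\right).
\]
Li and Liang deduced the following extension of Theorem A from their comparison theorem.

\vskip 0.3cm

\noindent{\bf Theorem C}.~(Li and Liang (2015, Corollary 1.4); see also Li, Liang, and Rosalsky (2017)). {\it Let $\B$ have Rademacher type $p\in[1,2)$, and let $b_n/n^{1/p}$ be positive and nondecreasing. For every $\B$-valued $X$, one has $(S_n-\gamma_n)/b_n\to0$ a.s. if $\sum_n\P(\|X\|>b_n)<\infty$, and $\limsup_n\|S_n-\gamma_n\|/b_n=\infty$ a.s. otherwise.}

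\vskip 0.3cm

We ask whether Theorem C has a companion in the manner of Theorem B, with no restriction on the norming sequence. Say that $\B$ {\it satisfies the Chow--Robbins alternative} if, for every $\B$-valued $X$ and all positive $b_n\to\infty$,
\[
\liminf_{n\to\infty}\frac{\|S_n-\gamma_n\|}{b_n}=0~~\mbox{a.s.}\quad\mbox{or}\quad
\limsup_{n\to\infty}\frac{\|S_n-\gamma_n\|}{b_n}=\infty~~\mbox{a.s.}\tag{1.1}
\]
At the other extreme, say that $\B$ {\it carries an exact strong law} if there is a symmetric $\B$-valued $X$ with $0<\E\|X\|<\infty$ such that
\[
\lim_{n\to\infty}\frac{\|S_n\|}{\E\|S_n\|}=1~~\mbox{a.s.}\tag{1.2}
\]
The two properties exclude each other, since such an $X$ has $\gamma_n=0$ and $\E\|S_n\|\to\infty$.

The boundary between them lies just beyond type 2. Let $T(n)=T_\B(n)$ be the least constant such that
\[
\E\Big\|\sum_{i=1}^nR_ix_i\Big\|^2\le T(n)^2\sum_{i=1}^n\|x_i\|^2\quad\mbox{for all }x_1,\dots,x_n\in\B,
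\]
and define
\[
J(\B)=\sum_{n=1}^\infty\frac1{n\,Ln\,LLn\;T(n)^2}.
\]
Let $\ell_2(\B)$ be the space of square summable sequences in $\B$. It has the same constants $T(n)$ as $\B$. Our main results are the following three theorems.

\begin{theorem}
{\rm(The Chow--Robbins alternative).} Suppose that $J(\B)=\infty$.

{\bf(i)} The space $\B$ satisfies the Chow--Robbins alternative.

{\bf(ii)} If $\E\|X\|=\infty$ or $\E X=0$, then for all positive $b_n\to\infty$, (1.1) also holds with $0$ in place of $\gamma_n$.

{\bf(iii)} If $0<\E\|X\|<\infty$ and $\E X=0$, then $\limsup_n\|S_n\|/\E\|S_n\|=\infty$ a.s.
\end{theorem}

\begin{theorem}
{\rm(Exact strong laws).} Suppose that $J(\B)<\infty$. Then $\ell_2(\B)$ carries an exact strong law. So does $\B$, provided that either
\[
T(n)=O\big((LLn)^{1/2}\big)\tag{1.3}
\]
or
\[
T(n)\ge(LLn)^\eta\quad\mbox{for some $\eta>0$ and all large $n$.}\tag{1.4}
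\]
\end{theorem}

\begin{theorem}
{\rm(Sharpness).} Let $0<\eta_n\to0$. There is a real separable Banach space $\B$ which satisfies the Chow--Robbins alternative, although $J(\B)<\infty$ and $T(n)\ge(LLn)^{\eta_n}$ for all large $n$.
\end{theorem}

\begin{remark}
Theorems 1.1 and 1.2 leave $\B$ itself undecided only when $J(\B)<\infty$ and $T(n)$ oscillates so widely that both (1.3) and (1.4) fail. We do not classify these spaces, and no condition on $T$ alone can do so. Indeed, for the space of Theorem 1.3, $\B$ and $\ell_2(\B)$ have the same constants $T(n)$ and opposite behavior.
\end{remark}

\begin{remark}
The closest earlier result that we know is Theorem 5 of Einmahl and Li (2008). It concerns mean zero $X$ and sequences for which $b_n/\sqrt n\uparrow\infty$, $b_n/n$ is asymptotically nonincreasing, and $\sum_n\P(\|X\|\ge b_n)<\infty$. It places $\limsup_n\|S_n\|/b_n$ between $\max\{\alpha_0,\beta_0\}$ and $\alpha_0+\beta_0$, where $\beta_0=\limsup_n\E\|S_n\|/b_n$ and $\alpha_0$ is determined by the truncated weak variances. In type 2 spaces $\beta_0=0$, by Lemma 6 of Einmahl (1993). Thus the type 2 case of (1.1) is essentially known for regular norming sequences. To our knowledge, the series $J(\B)$ and the resulting threshold have not appeared before.
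\end{remark}

Theorems 1.1 and 1.2 have the following consequences.

\begin{corollary}
For every $\B$, the space $\ell_2(\B)$ satisfies the Chow--Robbins alternative if and only if $J(\B)=\infty$, and it carries an exact strong law if and only if $J(\B)<\infty$. Under (1.3) or (1.4), both equivalences also hold for $\B$ itself.
\end{corollary}

\begin{corollary}
Let $\alpha\ge0$ and suppose that $T(n)/(LLLn)^\alpha$ is bounded away from $0$ and $\infty$. Then $\B$ satisfies the Chow--Robbins alternative if $\alpha\le1/2$, and it carries an exact strong law if $\alpha>1/2$. Such spaces exist for every $\alpha\ge0$.
\end{corollary}

\begin{corollary}
The spaces $\ell_p$ and $L_p[0,1]$ satisfy the Chow--Robbins alternative for $2\le p<\infty$ and carry exact strong laws for $1\le p<2$. The spaces $c_0$ and $C[0,1]$ carry exact strong laws.
\end{corollary}

These results are proved in Section 4. Theorem 1.2 rests on two tools. Section 2 turns vectors that are nearly extremal for $T(n)$ into vectors whose Rademacher sum has small weak variance. Section 3 assembles such vectors into one distribution satisfying (1.2). We use L\'evy's inequalities, the contraction principle, and Kahane's moment inequality freely; see Chapters 2 and 4 of Ledoux and Talagrand (1991). The letters $c,C$ denote positive constants that may change from line to line.

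\section{A reduction of the weak variance of Rademacher sums}

The sequence $T(n)$ is nondecreasing. Inserting random signs shows that independent symmetric random variables $Y_i$ satisfy
\[
\E\Big\|\sum_{i=1}^nY_i\Big\|^2\le T(n)^2\sum_{i=1}^n\E\|Y_i\|^2.\tag{2.1}
\]
In particular, $T(mn)\le T(m)T(n)$. For the rest of the paper, put
\[
N_k=\lceil\exp\exp\exp k\rceil,\qquad t_k=T(N_k),\qquad k\ge1.
\]
Then $N_{k+1}\ge N_k^3$, and $e^k\le LLn<e^{k+1}$ for $N_k\le n<N_{k+1}$. The sum of $1/(n\,Ln\,LLn)$ over this range tends to $1$, so
\[
J(\B)<\infty\quad\mbox{if and only if}\quad\sum_kt_k^{-2}<\infty.\tag{2.2}
\]

For a finite family $x=(x_i)$ in $\B$, with $\#x$ terms, write
\[
r(x)=\E\Big\|\sum_iR_ix_i\Big\|,\qquad s(x)^2=\sum_i\|x_i\|^2,\qquad\sigma(x)^2=\sup_{f\in\B_1^*}\sum_if(x_i)^2.
\]
Note that $\sigma(x)\le s(x)$. Call a sequence of families $\{x^{(k)};\,k\ge k_0\}$ {\it admissible} if $r(x^{(k)})>0$ and
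\[
\#x^{(k)}\le N_{k+1}^{1/3},\qquad
\sum_k\frac{s(x^{(k)})^2}{r(x^{(k)})^2}<\infty,\qquad
\lim_{k\to\infty}\frac{e^k\sigma(x^{(k)})^2}{r(x^{(k)})^2}=0.\tag{2.3}
\]

We need some standard Gaussian facts. Let $\R^n$ have the Euclidean norm $|\cdot|$ and the canonical basis $(e_i)$. For a linear map $u:\R^n\to\B$, put $\ell(u)=(\E\|ug\|^2)^{1/2}$, where $g$ is standard Gaussian. Then $\ell$ is a norm, and $\ell(uv)\le\ell(u)\|v\|$ for linear maps $v$ between Euclidean spaces. Define $u_x$ by $u_xe_i=x_i$. Then $\|u_x\|=\sigma(x)$, and Jensen's inequality and (2.1) give
\[
\sqrt{2/\pi}\,\Big(\E\Big\|\sum_iR_ix_i\Big\|^2\Big)^{1/2}\le\ell(u_x)\le T(\#x)\,s(x).\tag{2.4}
\]

\begin{lemma}
Suppose that $T(n)=o(\sqrt n)$. There are $q,C<\infty$ with the following properties.

{\bf(i)} $\ell(u_x)\le Cr(x)$ for every finite family $x$.

{\bf(ii)} If $P_1,\dots,P_m$ are orthogonal projections with mutually orthogonal ranges, and $\|uP_j\|\ge\rho>0$ for all $j$, then $m\le(C\ell(u)/\rho)^q$.
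\end{lemma}

\noindent{\it Proof}~~The space $\B$ does not contain the spaces $\ell_1^n$ uniformly, and hence does not contain the spaces $\ell_\infty^n$ uniformly. By Maurey and Pisier (1976), such a space satisfies (i) and has some finite cotype $q$; that is, $(\sum\|x_i\|^q)^{1/q}\le Cr(x)$ for all $x$. In (ii), the vectors $G_j=uP_jg$ are independent and symmetric, and $\E\|G_j\|\ge\sqrt{2/\pi}\,\rho$. Therefore
\[
\ell(u)\ge\E\Big\|\sum_jR_jG_j\Big\|\ge c\,\E\Big(\sum_j\|G_j\|^q\Big)^{1/q}\ge c\,m^{1/q}\rho.\quad\Box
\]

\begin{theorem}
Suppose that $J(\B)<\infty$.

{\bf(i)} The space $\ell_2(\B)$ contains an admissible sequence.

{\bf(ii)} If (1.3) holds, then $\B$ contains an admissible sequence.

{\bf(iii)} If (1.4) holds, then $\B$ contains an admissible sequence.
\end{theorem}

The proof of (ii) adapts the refinement argument behind the weak regularity lemma of Frieze and Kannan (1999). The proof of (iii) uses random sampling in the spirit of Maurey's empirical method.

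\vskip 0.2cm

\noindent{\it Proof}~~Let $k$ be large; constants will not depend on $k$. Choose a family $x$ of $n\le N_k$ nonzero vectors with $s(x)=1$ and $\E\|\sum R_ix_i\|^2\ge t_k^2/4$. Put $u=u_x$. By Kahane's inequality and (2.4),
\[
r(x)\ge ct_k,\qquad t_k/3\le\ell(u)\le t_k.\tag{2.5}
\]
In each case we produce from $x$ a family $y$ that serves as $x^{(k)}$.

{\bf(i)} Let $d=\lceil e^k\rceil$. For $i\le n$ and $j\le d$, let $y_{ij}\in\ell_2(\B)$ have $j$th coordinate $d^{-1/2}x_i$ and all other coordinates zero. Then $s(y)=1$ and $\sigma(y)^2\le1/d$. The Rademacher sums of $y$ and $x$ have the same second moment, so $r(y)\ge ct_k$. Since $\#y\le dN_k$, (2.3) follows from (2.2).

{\bf(ii)} Lemma 2.1 applies, and $t_k\le e^k$ for large $k$. Put $\rho=e^{-k}$, $w_i=\|x_i\|$, and $w_A=\sum_{i\in A}w_ie_i$ for $A\subseteq\{1,\dots,n\}$. For a partition $\A$ of $\{1,\dots,n\}$, let $P_\A$ be the orthogonal projection onto the span of the vectors $w_A$, $A\in\A$.

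We have $\|uw_A\|\le|w_A|^2$, and $P_\A e_i=w_iw_A/|w_A|^2$ for $i\in A\in\A$. Moreover, the vectors $w_A/|w_A|$ are orthonormal and $\sum_A|w_A|^2=1$. Hence, using (2.4),
\[
\|uP_\A e_i\|\le\|x_i\|\quad(i\le n),\qquad\ell(uP_\A)\le T(\#\A).\tag{2.6}
\]

Start with the trivial partition. If $\|u(\Id-P_\A)\|>2\rho$, choose $f\in\B_1^*$ with $|(\Id-P_\A)u^*f|>2\rho$; here $u^*f=(f(x_i))_{i\le n}$. Split each cell of $\A$ into at most $3/\rho$ pieces, on each of which $f(x_i)/w_i\in[-1,1]$ varies by at most $\rho$. Since $\sum w_i^2=1$, the new partition $\A'$ satisfies $|(\Id-P_{\A'})u^*f|\le\rho$. Consequently
\[
\|u(P_{\A'}-P_\A)\|\ge\rho.
\]
The successive differences $P_{\A'}-P_\A$ are orthogonal projections with mutually orthogonal ranges. By Lemma 2.1 (ii), the procedure stops after $m\le(Ce^{2k})^q$ steps.

The final partition has $\#\A\le(3e^k)^m$, so $LL(\#\A)=O(k)$. By (1.3), $T(\#\A)=O(\sqrt k)$. This is $o(t_k)$, because $t_k^{-2}$ is nonincreasing and summable. Put $y_i=u(\Id-P_\A)e_i$. By (2.5), (2.6), and Lemma 2.1 (i),
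\[
s(y)\le2,\qquad\sigma(y)\le2e^{-k},\qquad r(y)\ge c\big(t_k/3-T(\#\A)\big)\ge ct_k.
\]
This gives (2.3).

{\bf(iii)} Now $t_k\ge e^{\eta k}$ for large $k$. Whenever $t_k\ge e^k$, take $y=x$; then $\sigma(y)\le s(y)\le Ce^{-k}r(y)$. Since $T$ is nondecreasing and submultiplicative, $\log T(n)/\log n$ converges. If the limit is positive, all large $k$ are already covered. We may thus assume that $T(n)=n^{o(1)}$, so that Lemma 2.1 applies, and consider $k$ with $t_k<e^k$.

Choose a maximal orthonormal system $\xi_1,\dots,\xi_m$ in $\R^n$ with $\|u\xi_j\|\ge e^{-k}$. Let $P$ be the orthogonal projection onto its span, and put $v=u(\Id-P)$. Then
\[
m\le(Ce^{2k})^q,\qquad\|v\|\le e^{-k}.
\]
If $m=0$, take $y=x$. Otherwise the vectors $ve_i$ may be too long, and we realize their covariance by a different family.

The numbers $p_i=(\|x_i\|^2+|Pe_i|^2/m)/2$ are positive and sum to $1$. Let $M=4m^2$, and let $\zeta_1,\dots,\zeta_M$ be independent, each equal to $e_i/\sqrt{p_i}$ with probability $p_i$. Define $Z:\R^M\to\R^n$ by $Ze_j=\zeta_j/\sqrt M$. Then $\E ZZ^*=\Id$ and $\E\|u\zeta_j\|^2=1$. Also $|P\zeta_j|^2\le2m$, so the Hilbert--Schmidt norm of $PZZ^*P-P$ has second moment at most $(2m)^2/M=1$. With (2.4), these facts give
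\[
\E\,\ell(uZ)^2\le T(M)^2,\qquad\E\|PZ\|^2=\E\|PZZ^*P\|\le2.
\]
Since $uP=\E(uZZ^*P)$, it follows that
\[
\ell(uP)\le\E\big(\ell(uZ)\|PZ\|\big)\le\sqrt2\,T(M).\tag{2.7}
\]
As $\ell(vZ)\le\ell(uZ)+\ell(uP)\|PZ\|$, we also obtain $(\E\,\ell(vZ)^2)^{1/2}\le3T(M)$.

Let $W=\sum_{j\le M}R_j\,vZe_j$. It takes at most $(2N_k)^M$ values, and
\[
\E\|W\|^2\le16\,T(M)^2,\qquad\E f(W)^2=|v^*f|^2\quad(f\in\B_1^*).
\]
Let $y$ consist of the vectors $\sqrt{\P(W=w)}\,w$, where $w$ runs over these values. Then $s(y)\le4T(M)$. The Gaussian vectors associated with $u_y$ and $v$ have the same covariance, so $\sigma(y)=\|v\|\le e^{-k}$ and $\ell(u_y)=\ell(v)$.

Finally, $M=e^{O(k)}$. Hence $T(M)=e^{o(k)}$, and $\#y\le N_{k+1}^{1/3}$ for large $k$. By (2.5), (2.7), and Lemma 2.1 (i), $r(y)\ge ct_k$. Thus $s(y)/r(y)\le e^{-\eta k/2}$ for large $k$, and (2.3) holds.~$\Box$

\section{A construction of exact strong laws}

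For $X$ with $0<\E\|X\|<\infty$ and $\E X=0$, write $m_n=\E\|S_n\|$. We shall use the standard facts
\[
m_n\uparrow\infty,\qquad m_n/n\ \mbox{is nonincreasing}.\tag{3.1}
\]
The two monotonicity statements hold because $S_n$ is a martingale and $S_n/n$ is a reversed martingale. Symmetrization and Khintchine's inequality give $m_n\ge c\sqrt n\,\E|f(X)|$ for $f\in\B_1^*$.

The norm estimate in the next lemma is Talagrand's concentration inequality, in the form given by Theorems 1.1 and 1.2 of Klein and Rio (2005). The scalar estimate follows from Bernstein's inequality.

\begin{lemma}
Let $S$ be a finite sum of independent mean zero $\B$-valued random variables, each of norm at most $U$. Put $\Lambda=\sup_{f\in\B_1^*}\E f(S)^2$. For $t>0$ and $f\in\B_1^*$, each of $\P(|\,\|S\|-\E\|S\|\,|\ge t)$ and $\P(|f(S)|\ge t)$ is at most
\[
2\exp\left(-\frac{t^2}{2\Lambda+4U\E\|S\|+3Ut}\right).
\]
\end{lemma}

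As in Einmahl and Li (2008), we combine this inequality with truncation along geometric subsequences. Here we also need a lower bound for $\|S_n\|$ at every large time.

\begin{theorem}
If $\B$ contains an admissible sequence, then $\B$ carries an exact strong law.
\end{theorem}

\noindent{\it Proof}~~Scale $x^{(k)}$ so that $r(x^{(k)})=2$, and delete its terms of norm less than $N_{k+1}^{-1/3}$. The deleted norms sum to at most $1$. Denote the remaining family by $(x_{k,i})_i$, and denote its values of $s^2$ and $\sigma$ by $\theta_k$ and $\sigma_k$. After increasing $k_0$, we have
\[
\E\Big\|\sum_iR_ix_{k,i}\Big\|\ge1,\qquad\|x_{k,i}\|^2\ge\frac{N_k}{N_{k+1}},\qquad
\sum_{k\ge k_0}\theta_k\le1,\qquad e^k\sigma_k^2\to0.\tag{3.2}
\]
Put $h_k=2^k\sqrt{N_k}$, and put $a_n=2^k\sqrt n$ for $N_k\le n<N_{k+1}$.

Define $X$ as follows. With probability $\|x_{k,i}\|^2/N_k$ it receives the label $(k,i)$ and equals $\pm h_kx_{k,i}/\|x_{k,i}\|$, with an independent uniform sign. With the remaining probability it equals $0$. Then $X$ is symmetric, and
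\[
\P(\|X\|=h_k)=\frac{\theta_k}{N_k},\qquad
\sup_{f\in\B_1^*}\E\big(f(X)^2I\{\|X\|=h_k\}\big)=4^k\sigma_k^2.\tag{3.3}
\]
In particular, $0<\E\|X\|<\infty$.

{\it Step 1: the mean is large.} We claim that
\[
m_n\ge a_n/4\quad\mbox{for }n\ge N_{k_0+1}.\tag{3.4}
\]
Let $N_{k+1}\le n<N_{k+2}$. Let $\xi_i$ be the sum of the signs of those among $X_1,\dots,X_n$ that have label $(k,i)$. By (3.2),
\[
\lambda_i:=\E\xi_i^2=n\|x_{k,i}\|^2/N_k\ge1,\qquad\E\xi_i^4\le\lambda_i+3\lambda_i^2\le4\lambda_i^2.
\]
H\"older's inequality gives $\E|\xi_i|\ge\sqrt{\lambda_i}/2$. The vector $(\xi_i)$ has the same law as $(R_i|\xi_i|)$. By the contraction principle and Jensen's inequality,
\[
m_n\ge\E\Big\|\sum_i\xi_i\frac{h_kx_{k,i}}{\|x_{k,i}\|}\Big\|
\ge\E\Big\|\sum_iR_i\,\E|\xi_i|\,\frac{h_kx_{k,i}}{\|x_{k,i}\|}\Big\|
\ge2^{k-1}\sqrt n=\frac{a_n}4.
\]

{\it Step 2: concentration at a fixed time.} Fix $0<\epsilon<1/2$ and put
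\[
Q_n=\P\big(|\,\|S_n\|-m_n|>\epsilon m_n\big)+\sup_{f\in\B_1^*}\P\big(|f(S_n)|>\epsilon m_n\big),
\qquad
\delta_n=\sum_{j\ge k_0}\theta_j\min\Big\{\frac n{N_j},\frac{N_j}n\Big\}.
\]
We show that, with $C$ depending on $\epsilon$,
\[
Q_n\le C\big((Ln)^{-2}+\delta_n\big)\quad\mbox{for all large }n.\tag{3.5}
\]
Let $N_k\le n<N_{k+1}$ and $\lambda=n\theta_k/N_k$. Set $U=h_k$ if $\lambda\ge1$, and $U=h_{k-1}$ if $\lambda<1$. Let $\tilde S_n=\sum_{i\le n}X_iI\{\|X_i\|\le U\}$.

A summand of norm greater than $h_k$ occurs with probability at most $\sum_{j>k}\theta_jn/N_j\le\delta_n$. The expected sum of the norms of these summands is
\[
a_n\sum_{j>k}2^{j-k}\theta_j\sqrt{n/N_j}\le4a_n\sup_{j>k}\theta_j=o(a_n).
\]
If $\lambda<1$, the summands of norm $h_k$ are also discarded. Their number $\nu$ is binomial with mean $\lambda$, so $\E\nu^4\le15\lambda$. Since $(h_k/a_n)^2=N_k/n=\theta_k/\lambda$,
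\[
\E(h_k\nu/a_n)\le\sqrt{\theta_k},\qquad\E(h_k\nu/a_n)^4\le15\,\theta_kN_k/n\le15\,\delta_n.
\]
In either case, (3.4) and Markov's inequality yield
\[
\E\|S_n-\tilde S_n\|=o(m_n),\qquad\P\big(\|S_n-\tilde S_n\|>\epsilon m_n/3\big)\le C\delta_n.\tag{3.6}
\]

By (3.2), (3.3), and the inequality $4>e$, the weak variance of $\tilde S_n$ satisfies
\[
\Lambda\le n\sum_{j=k_0}^k4^j\sigma_j^2=o(n4^ke^{-k})=o(a_n^2/LLn).
\]
Also $\E\|\tilde S_n\|\le m_n$, by contraction. With $S=\tilde S_n$ and $t=\epsilon m_n/3$, the bound in Lemma 3.1 is therefore at most
\[
2\exp(-ca_n^2/\Lambda)+2\exp(-ca_n/U)\le2(Ln)^{-2}+C(U/a_n)^4
\]
for large $n$. If $\lambda\ge1$, then $(U/a_n)^4=(N_k/n)^2\le\theta_kN_k/n\le\delta_n$. If $\lambda<1$, then $(U/a_n)^4\le(N_{k-1}/n)^2\le1/n$. Together with (3.6), this proves (3.5).

{\it Step 3: all times.} Let $n_l=\lceil(1+\epsilon)^l\rceil$. The sums $\sum_l\min\{n_l/N,N/n_l\}$ are bounded uniformly in $N\ge1$. Hence (3.2) and (3.5) give $\sum_lQ_{n_l}<\infty$. For large $l$ we have $n_{l+1}\le(1+2\epsilon)n_l\le2n_l$, and so $m_{n_{l+1}}\le(1+2\epsilon)m_{n_l}$ by (3.1). L\'evy's inequality gives
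\[
\P\Big(\max_{n\le n_{l+1}}\|S_n\|>(1+\epsilon)m_{n_{l+1}}\Big)\le2Q_{n_{l+1}}.
\]

For the lower bound, choose a norming functional $f\in\B_1^*$ for each of the countably many values of $S_{n_l}$. Then
\[
\|S_n\|\ge\|S_{n_l}\|-|f(S_n-S_{n_l})|,\qquad n\ge n_l.
\]
Conditionally on $S_{n_l}$, the process $f(S_n-S_{n_l})$ is a symmetric real random walk. Applying L\'evy's inequality to its first $n_l$ steps, we obtain
\[
\P\Big(\min_{n_l\le n\le2n_l}\|S_n\|<(1-2\epsilon)m_{n_l}\Big)\le3Q_{n_l}.
\]
By the Borel--Cantelli lemma, almost surely
\[
\frac{1-2\epsilon}{1+2\epsilon}\le\liminf_{n\to\infty}\frac{\|S_n\|}{m_n}\le\limsup_{n\to\infty}\frac{\|S_n\|}{m_n}\le(1+\epsilon)(1+2\epsilon).
\]
Letting $\epsilon\downarrow0$ along a sequence proves (1.2).~$\Box$

\section{Proofs of Theorems 1.1--1.3}

We need three lemmas. The first reduces all parts of Theorem 1.1 to one statement. Its treatment of infinite means follows the idea of Chow and Robbins (1961).

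\begin{lemma}
Suppose that one of the assertions (i)--(iii) of Theorem 1.1 fails in $\B$. Then there are a symmetric $\B$-valued $X$ and a constant $K$ such that
\[
0<\E\|X\|<\infty\quad\mbox{and}\quad\P\big(\|S_n\|\le Km_n\mbox{ for all large }n\big)=1.\tag{4.1}
\]
\end{lemma}

\noindent{\it Proof}~~The upper and lower limits in Theorem 1.1 are a.s. constant, by Kolmogorov's zero-one law. Let $X$ be a counterexample and let $X'$ be an independent copy. Put $\hat X=X-X'$, with corresponding quantities $\hat S_n$ and $\hat m_n$. We show that $\hat X$ satisfies (4.1). For (iii) this is immediate, since $\hat m_n\ge m_n$.

For (i) or (ii), let $c_n$ be $\gamma_n$ or $0$, respectively. There is $K\ge1$ such that a.s. $\|\hat S_n\|\le Kb_n$ for all large $n$. Since the lower limit is positive,
\[
\mbox{no subsequence of $(S_n-c_n)/b_n$ tends to $0$ in probability.}\tag{4.2}
\]

Suppose that $\E\|X\|=\infty$. Put $d_0=0$ and $d_n=3Kn\max_{j\le n}b_j/j$. Almost surely $\|\hat X_n\|\le2d_n/3$ for all large $n$. Also
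\[
\P(\|X\|>d_n)\,\P(\|X'\|\le d_n/3)\le\P(\|\hat X\|>2d_n/3).
\]
The Borel--Cantelli lemma therefore gives $\sum_n\P(\|X\|>d_n)<\infty$. It follows that $n\P(\|X\|>d_n)\to0$ and, since $\E\|X\|=\infty$, that $d_n/n\uparrow\infty$. By dominated convergence,
\[
\frac n{d_n}\E\big(\|X\|I\{\|X\|\le d_n\}\big)\le\sum_{j\le n}\frac{d_j/j}{d_n/n}\,j\,\P(d_{j-1}<\|X\|\le d_j)\to0.
\]
Thus $S_n/d_n\to0$ in probability and $c_n/d_n\to0$. But $d_n/n\to\infty$ forces $d_n=3Kb_n$ for infinitely many $n$, contrary to (4.2). Hence $\E\|X\|<\infty$.

It remains to show that $\liminf_n\hat m_n/b_n>0$. Suppose that $\hat m_n=o(b_n)$ along a subsequence, and restrict $n$ to it. By Jensen's inequality, $\E\|S_n-n\E X\|\le\hat m_n=o(b_n)$. In case (ii) we have $\E X=0$, so this contradicts (4.2).

In case (i), put $X_n^*=\max_{i\le n}\|X_i\|$. The inequalities of Jensen and L\'evy give $\E X_n^*\le2\hat m_n+\|\E X\|=o(b_n)$. Considering the events on which exactly one summand exceeds $b_n$ in norm, we find that
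\[
n\E\big(\|X\|I\{\|X\|>b_n\}\big)\,\P(X_n^*\le b_n)\le\E X_n^*.
\]
So $\|\gamma_n-n\E X\|=o(b_n)$, which again contradicts (4.2).~$\Box$

\vskip 0.2cm

For a symmetric $X$ satisfying (4.1), we now set $a_0=0$ and
\[
a_n=3Km_n,\quad A_n=\frac{a_n^2}n,\quad\pi_n=n\P(a_{n-1}<\|X\|\le a_n),\quad
\bar S_n=\sum_{i=1}^nX_iI\{\|X_i\|\le a_n\},
\]
\[
H_n=\E\big(\|X\|^2I\{\|X\|\le a_n\}\big),\qquad
V_n=\sup_{f\in\B_1^*}\E\big(f(X)^2I\{\|X\|\le a_n\}\big).
\]
There are $v_0>0$ and $n_0$ such that $V_n\ge v_0$ for $n\ge n_0$. Part (ii) of the next lemma is a crude form of the lower bound in the law of the iterated logarithm. It does not require $A_n$ to be monotone.

\begin{lemma}
Let $X$ be symmetric and satisfy (4.1).

{\bf(i)} We have $\sum_j\pi_j<\infty$ and $H_n\le\sum_{j\le n}A_j\pi_j$. For large $n$, $\E\|\bar S_n\|\ge a_n/(6K)$.

{\bf(ii)} For all large $z$, at most $\exp(z^2)$ of the integers $n=2^l$ satisfy $A_n\le zV_n$. In particular, $\{A_n\}$ is unbounded.
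\end{lemma}

\noindent{\it Proof}~~By (3.1) and (4.1), a.s. both $\|X_n\|\le a_n$ and $\|S_{2n}-S_n\|\le a_n$ for all large $n$. Independence and the Borel--Cantelli lemma give
\[
\sum_j\pi_j=\sum_{n\ge0}\P(\|X\|>a_n)<\infty,\qquad
\Sigma:=\sum_{l\ge0}\P(\|S_{2^l}\|>a_{2^l})<\infty.
\]
The bound for $H_n$ is immediate. As $a_j/j$ is nonincreasing,
\[
\E\|S_n-\bar S_n\|\le n\sum_{j>n}\frac{a_j}j\pi_j\le a_n\sum_{j>n}\pi_j=o(a_n).
\]
Since $m_n=a_n/(3K)$, this proves (i).

For (ii), put $d=\lceil17z\rceil$, and let $n\ge d$ satisfy $A_n\le zV_n$. Choose $f\in\B_1^*$ so that $\xi=f(X)I\{\|X\|\le a_n\}$ has $n\E\xi^2\ge a_n^2/(2z)$. A sum $Y$ of $\lfloor n/d\rfloor$ independent copies of $\xi$ satisfies
\[
v^2:=\E Y^2\ge\frac{a_n^2}{4dz},\qquad\E Y^4\le3v^4+a_n^2v^2\le(3+4dz)v^4.
\]
By symmetry and the Paley--Zygmund inequality, $\P(Y\ge v/2)\ge z^{-3}$ once $z$ exceeds an absolute constant.

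Now $f(S_n)$ is the sum of $d$ independent copies of $Y$ and a remainder that is conditionally symmetric given these copies. Since $dv/2>a_n$,
\[
\P(\|S_n\|>a_n)\ge\tfrac12z^{-3d}.
\]
The number of powers of two in (ii) is thus at most $1+\log_2d+2\Sigma z^{3d}$. This is at most $\exp(z^2)$ for large $z$.~$\Box$

\vskip 0.2cm

The last lemma is a standard computation, needed for the examples.

\begin{lemma}
Let $0\le\alpha_j\le1/2$ and $1/p_j=1/2+\alpha_j$. The $\ell_2$-sum $\B$ of the spaces $\ell_{p_j}^{d_j}$, $j\ge1$, has cotype 2, and
\[
T(n)=\sup_j\,\min\{n,d_j\}^{\alpha_j}.
\]
\end{lemma}

\noindent{\it Proof}~~The spaces $\ell_p$, $1\le p\le2$, have cotype 2 with a common constant, and this passes to $\ell_2$-sums. The constant $T(n)$ of an $\ell_2$-sum is the supremum of those of its summands.

In $\ell_p^d$ with $1/p=1/2+\alpha$, the unit vectors give $T(n)\ge\min\{n,d\}^\alpha$. Comparison with the Euclidean norm gives $T(n)\le d^\alpha$. Finally, the inequalities of Minkowski and H\"older give
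\[
\Big(\E\Big\|\sum_{i\le n}R_ix_i\Big\|_p^2\Big)^{1/2}\le\Big\|\Big(\sum_{i\le n}x_i^2\Big)^{1/2}\Big\|_p
\le\Big(\sum_{i\le n}\|x_i\|_p^p\Big)^{1/p}\le n^\alpha s(x).\quad\Box
\]

\vskip 0.2cm

\noindent{\it Proof of Theorem 1.1}~~Suppose that one of the assertions fails, and take $X$ from Lemma 4.1. We show that $J(\B)<\infty$.

Let $\nu_k=\min\{n:A_n\ge e^{k/3}\}$. These integers are finite and tend to infinity. By Lemma 4.2 (ii) with $z=e^{k/3}/v_0$, the interval $[n_0,\nu_k)$ contains at most $\exp(e^{2k/3}/v_0^2)$ powers of two when $k$ is large. Hence
\[
\nu_k\le N_k\quad\mbox{for all large }k.
\]
By (3.1), $A_{n+1}\le2A_n$. So, for large $k$, we have $A_j\le2e^{k/3}$ for all $j\le\nu_k$.

Lemma 4.2 (i) and (2.1) give $A_n\le36K^2T(n)^2H_n$ for large $n$. Taking $n=\nu_k$, we obtain
\[
t_k^{-2}\le36K^2\sum_{j\ge1}\pi_j\,A_je^{-k/3}\,I\{A_j\le2e^{k/3}\}\quad\mbox{for all large }k.
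\]
For each $j$, the sum over $k$ of $A_je^{-k/3}I\{A_j\le2e^{k/3}\}$ is at most $2/(1-e^{-1/3})$. Since $\sum_j\pi_j<\infty$, it follows that $\sum_kt_k^{-2}<\infty$. By (2.2), $J(\B)<\infty$.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.2}~~Theorem 2.1 supplies an admissible sequence in $\ell_2(\B)$, and also in $\B$ under (1.3) or (1.4). Apply Theorem 3.1 in the space concerned.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.3}~~By increasing $\eta_n$, we may assume that $\eta_n\ge(LLLn)^{-1/2}$. The required lower bound for $T(n)$ then gives $t_k\ge e^{\sqrt k}$ for large $k$, and hence $J(\B)<\infty$.

Start with $\alpha_1=1/2$ and $d_1=2$. Given $d_1,\dots,d_j$, put
\[
D_j=d_1+\dots+d_j,\qquad M_j=\exp\exp(D_j^5),\qquad\alpha_{j+1}=1/\log M_j.
\]
Choose an integer $d_{j+1}\ge D_j$ so large that $\eta_n\le\alpha_{j+1}/11$ for all $n\ge d_{j+1}$. Let $\B$ be the corresponding space of Lemma 4.3.

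To bound $T(n)$ from below, put $M_j'=\exp((\log M_j)^2)$ and let $M_{j-1}'\le n<M_j'$, with $j$ large. If $n\le d_j$, then
\[
T(n)\ge n^{\alpha_j}\ge\exp\sqrt{\log n}\ge(LLn)^{\eta_n}.
\]
If $n>d_j$, then $LLn\le2D_j^5\le64d_j^5\le d_j^{11}$, and so
\[
T(n)\ge d_j^{\alpha_j}\ge(LLn)^{\alpha_j/11}\ge(LLn)^{\eta_n}.
\]

Suppose now that the Chow--Robbins alternative fails in $\B$, and take $X$ from Lemma 4.1. For $i\le n$, cotype 2 applied to $\lfloor n/i\rfloor$ independent copies of $S_i$ gives $m_n\ge c\sqrt{n/i}\,m_i$. Thus $A_i\le CA_n$ for $i\le n$. Since $\{A_n\}$ is unbounded, $A_n\to\infty$. By Lemma 4.2 (i) and dominated convergence,
\[
H_n/A_n\to0.\tag{4.3}
\]

Let $\Pi_j$ be the projection onto the first $j$ summands of $\B$. For $n\le M_j$, the kernel of $\Pi_j$ has type 2 constant on $n$ vectors at most $n^{\alpha_{j+1}}\le e$. Hence
\[
\E\|\bar S_n-\Pi_j\bar S_n\|\le e\sqrt{nH_n},\qquad n\le M_j.
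\]
The norm $\|\Pi_jx\|$ is at most the sum of the absolute values of $D_j$ coordinates of $x$, and each coordinate is a functional of norm one. So $\E\|\Pi_j\bar S_n\|\le D_j\sqrt{nV_n}$. By (4.3) and Lemma 4.2 (i), there is $n_1$, independent of $j$, such that
\[
A_n\le144K^2D_j^2\,V_n\quad\mbox{for }n_1\le n\le M_j.
\]
For large $j$ this range contains at least $\exp(D_j^5)$ powers of two. Lemma 4.2 (ii) allows at most $\exp(144^2K^4D_j^4)$. Since $D_j\to\infty$, this is a contradiction.~$\Box$

\vskip 0.3cm

\noindent{\it Proofs of Corollaries 1.1--1.3}~~Corollary 1.1 follows from Theorems 1.1 and 1.2, because $J(\ell_2(\B))=J(\B)$ and the two properties exclude each other.

In Corollary 1.2, condition (1.3) holds and $t_k$ has order $k^\alpha$. By (2.2), $J(\B)<\infty$ exactly when $\alpha>1/2$. For existence, use Lemma 4.3 with
\[
d_j=N_j,\qquad\alpha_j=\min\{1/2,\ \alpha\log j/\log N_j\}.
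\]
Let $N_k\le n<N_{k+1}$ with $k$ large. In the supremum giving $T(n)$, the term $j=k$ equals $k^\alpha$, and the terms $j\le k+1$ are at most $(k+1)^\alpha$. The terms $j\ge k+2$ are at most $j^{\alpha\log N_{j-1}/\log N_j}$, which is bounded in $j$. So $T(n)$ has order $(LLLn)^\alpha$.

In Corollary 1.3, the spaces with $2\le p<\infty$ have type 2, so $J(\B)=\infty$. For $1\le p<2$ we have $T(n)\ge n^{1/p-1/2}$. The spaces $c_0$ and $C[0,1]$ contain every $\ell_1^n$ isometrically, so $T(n)=\sqrt n$. In all these remaining cases $J(\B)<\infty$ and (1.4) holds.~$\Box$

\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item Chow, Y. S., Robbins, H.: On sums of independent random variables with infinite moments and ``fair'' games. Proc. Nat. Acad. Sci. U.S.A. {\bf47}, 330--335 (1961).

\item Einmahl, U.: Toward a general law of the iterated logarithm in Banach space. Ann. Probab. {\bf21}, 2012--2045 (1993).

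\item Einmahl, U., Li, D.: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. {\bf360}, 6677--6693 (2008). Theorem numbers refer to arXiv:math/0608687.

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf68}, 257--262 (1946).

\item Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica {\bf19}, 175--220 (1999).

\item Klein, T., Rio, E.: Concentration around the mean for maxima of empirical processes. Ann. Probab. {\bf33}, 1060--1077 (2005).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Li, D., Liang, H.-Y.: A comparison theorem for the law of large numbers in Banach spaces. arXiv:1506.07596 (2015).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017).

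\item Maurey, B., Pisier, G.: S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. {\bf58}, 45--90 (1976).

\end{enumerate}

\end{document}
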